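# Sparse Linear Ensemble Systems and the Cost of Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how the sparsity pattern of a linear ensemble system over an interval limits the efficiency of control. The cost is the $\mathrm L^2$-norm of the input needed to meet a uniform tolerance $\epsilon$, in the worst case over bounded $1$-Lipschitz profiles. On a fixed horizon, every continuous system with a structurally controllable pattern $G$ has cost at least $\exp\big((\gamma(G)-o(1))\frac1{2\epsilon}\log\frac1\epsilon\big)$. Here $\gamma(G)$ is the largest ratio between the size of a set of state-nodes and the number of control-nodes that reach it. Real-analytic examples show that this constant is sharp for every $G$. If the horizon may depend on $\epsilon$, a pattern either admits a system of polynomial cost or forces a cost of at least $e^{c/\epsilon}$, and an algebraic condition decides which. Polynomial cost, when possible, is attained with any finite degree of smoothness. It is never attained by a real-analytic system or on a minimal pattern.

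## 1 Introduction

This paper poses and answers a quantitative question about structural controllability of linear ensembles. We first describe the question and then explain where it comes from.

Let $\Sigma=[0,1]$ and consider the systems
$$\dot x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma, \tag{1}$$
with states $x(t,\sigma)\in\mathbb R^n$ and one input $u(t)\in\mathbb R^m$ shared by all of them. The matrices $A$ and $B$ are continuous, and a digraph $G$ prescribes which entries may be nonzero. Chen [1] characterized the digraphs for which some such pair can approximate every continuous profile, and he described the minimal ones. We ask how large the input must be to achieve accuracy $\epsilon$ when the pair is chosen as well as $G$ permits.

The motivation in [1] is scalability: a controllable continuum contains arbitrarily large controllable populations. This is useful only as long as the inputs remain affordable. The qualitative theory also treats all structurally controllable patterns alike, so it cannot say what is lost in passing to a minimal one.

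Structural controllability goes back to Lin [2]. For ensembles, [1] has been followed by characterizations for averaged controllability [3, 4] and for switched systems [5]. Criteria for a given pair appear in [6, 7], and Schönlein [8, 9] constructs inputs with error estimates for a given pair. The closest lower bounds are those of Pasqualetti, Zampieri and Bullo [10] and Olshevsky [11]. They show that a finite network with clustered eigenvalues requires energy exponential in the number of states per input. Our counting arguments use their idea of comparing the input-to-state map with a map of low rank. We know of no earlier result that determines the optimal cost of a continuum ensemble from its pattern.

We prove three theorems. Theorem 3.1 concerns fixed horizons. It identifies the best leading constant in the logarithm of the cost, both for the continuum and for its equally spaced finite subensembles. Theorem 3.2 lets the horizon depend on $\epsilon$ and gives a necessary and sufficient algebraic condition for a pattern to admit subexponential cost. Smoothness of the pair matters here, although it has no effect on the results of [1]. Theorem 3.3 reads the optimal order of this cost from the digraph when its strong components are cycles, a class that includes all minimal patterns.

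Section 2 collects preliminaries. Section 3 defines the costs and states the theorems, and Section 4 proves them. Section 5 lists remaining questions.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the maximum norm of a column vector and for the induced norm of a matrix or row vector. For a function on $\Sigma$, let $\|f\|:=\max_\sigma|f(\sigma)|$. For an input, $\|u\|_2$ is its $\mathrm L^2$-norm. The *coefficient sum* of a polynomial is the sum of the moduli of its coefficients. Intervals are compact and have positive length. Positive constants $c,C$ may change from line to line. They do not depend on $\epsilon$, $q$, the profiles, or the horizon.

### 2.1 Sparsity Patterns

A *pattern* $G$ is a digraph with state-nodes $\alpha_1,\dots,\alpha_n$, where $n\ge1$, and control-nodes $\beta_1,\dots,\beta_m$ that have no incoming edges. A pair $(A,B)$ is *compliant* with $G$ if $a_{ij}\equiv0$ unless $\alpha_j\alpha_i$ is an edge, and $b_{ij}\equiv0$ unless $\beta_j\alpha_i$ is an edge. Let $\mathbb V(G)$ be the set of real continuous compliant pairs on $\Sigma$. Let $H$ be the subgraph induced by the state-nodes, and put
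$$R_i:=\{j \mid \text{there is a path from }\beta_j\text{ to }\alpha_i\}.$$
The subspace $X_j:=\operatorname{span}\{e_i\mid j\in R_i\}$ is invariant under every compliant $A$ and contains the $j$th column of every compliant $B$.

The pattern satisfies *condition-A* if every $R_i$ is nonempty and $H$ has a Hamiltonian decomposition, that is, a cover of its nodes by disjoint cycles. A self-arc is a cycle of length one.

### 2.2 Linear Ensemble Systems

A *profile* is a continuous map $\Sigma\to\mathbb R^n$. From the initial profile $f$, system (1) arrives at time $T$ at $e^{AT}f+\Phi_Tu$, where
$$\Phi_Tu:=\int_0^Te^{At}B\,u(T-t)\,dt .$$
The pair is *uniformly controllable* if any profile can be steered arbitrarily close to any other. Equivalently, the columns of the matrices $A^kB$, $k\ge0$, span a dense space of profiles [12]. In that case every individual system is controllable, and no number is an eigenvalue of $A(\sigma)$ for more than $m$ values of $\sigma$ [6, Lemma 1].

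A pattern is *structurally controllable* if $\mathbb V(G)$ contains a uniformly controllable pair. It is *minimal* if, moreover, deleting any edge destroys this property. We use two results of [1]:

- Structural controllability is equivalent to condition-A.
- In a minimal pattern, each weakly connected component has exactly one control-node, and each strong component of $H$ is a cycle.

We need three further tools. First, let $a:=\max\{1,\|A\|,\|B\|\}$ and $\mu_k(u):=\int_0^T\frac{t^k}{k!}u(T-t)\,dt$.

**Lemma 1.** *For every integer $N\ge aT$,*
$$\Big\|\Phi_Tu-\sum_{k<N}A^kB\mu_k(u)\Big\|\le a\sqrt T\,\|u\|_2\Big(\frac{eaT}{N}\Big)^N .$$

*Proof.* Expand $e^{At}$. We have $|\mu_k(u)|\le\sqrt T\|u\|_2T^k/k!$, and $\sum_{k\ge N}(aT)^k/k!\le(aT/N)^N\sum_kN^k/k!$. ∎

Second, let $U(\lambda):=\int_0^Te^{\lambda t}u(T-t)\,dt$. If a complex row vector $w$ satisfies $wA=\lambda w$ at a point $\sigma$, then at that point
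$$w\Phi_Tu=wB\,U(\lambda). \tag{2}$$
By the Cauchy–Schwarz inequality, for every $T$,
$$|U(\lambda)|\le\|u\|_2\big/\sqrt{2|\operatorname{Re}\lambda|}\qquad\text{if }\operatorname{Re}\lambda<0. \tag{3}$$

Third, we use Favard's theorem [13, Ch. 7].

**Lemma 2.** *A real $2\pi$-periodic function with Lipschitz constant $L$ is uniformly within $\pi L/(2q)$ of a trigonometric polynomial of degree less than $q$.*

## 3 Problem Formulation and Main Results

From now on, $G$ satisfies condition-A.

### 3.1 Problem Formulation for the Control Cost

Let $\mathcal F$ be the set of profiles with $\|f\|\le1$ and $|f(\sigma)-f(\sigma')|\le|\sigma-\sigma'|$.

**Definition 1.** For a given pair, each of the following costs is the infimum of the numbers $M$ such that the stated task can be performed with $\|u\|_2\le M$. The cost is infinite if there is no such $M$.

1. $J(\epsilon,T)$: given any $g\in\mathcal F$, achieve $\|\Phi_Tu-g\|\le\epsilon$.
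2. $J_q(T)$: given any $z_1,\dots,z_q\in\mathbb R^n$ with $|z_\ell|\le1$, achieve $(\Phi_Tu)(\sigma_\ell)=z_\ell$ at the points $\sigma_\ell=(\ell-\frac12)/q$.
3. $J_*(\epsilon)$: choose a horizon $T>0$ and then, given any $f,g\in\mathcal F$, achieve $\|e^{AT}f+\Phi_Tu-g\|\le\epsilon$.

The problem is to determine how slowly these costs can grow, as $\epsilon\to0$ or $q\to\infty$, for pairs in $\mathbb V(G)$.

### 3.2 The Sharp Constant for a Fixed Horizon

**Definition 2.** The **load** of $G$ is
$$\gamma(G):=\max_{\varnothing\ne S\subseteq\{1,\dots,n\}}\frac{|S|}{\big|\bigcup_{i\in S}R_i\big|}.$$

**Theorem 3.1.** *Let $\gamma=\gamma(G)$.*

1. *For every $(A,B)\in\mathbb V(G)$ and every $T>0$,*
$$\liminf_{\epsilon\to0}\frac{\log J(\epsilon,T)}{\frac1{2\epsilon}\log\frac1\epsilon}\ge\gamma,\qquad \liminf_{q\to\infty}\frac{\log J_q(T)}{q\log q}\ge\gamma .$$
2. *For every $\eta>0$, there is a pair in $\mathbb V(G)$, with entries polynomial in $\cos\pi\sigma$, for which both quotients have upper limit at most $\gamma+\eta$ for every $T>0$.*

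Thus the optimal constant depends only on which inputs reach which states. Cycle lengths do not matter, and different inputs need not have disjoint paths.

**Example 1.** Take the path $\alpha_1\alpha_2\alpha_3\alpha_4$ with a self-arc at each node, and add the edges $\beta_1\alpha_1$, $\beta_2\alpha_1$ and $\beta_3\alpha_4$. The load is $3/2$, attained at $S=\{1,2,3\}$. Both $\beta_1$ and $\beta_2$ count fully, although they enter through the same node. Every minimal subpattern has load $3$ or $4$.

### 3.3 A Necessary and Sufficient Condition for Polynomial Cost

**Definition 3.** The pattern $G$ satisfies **condition-P** if there is a constant compliant pair $(A_0,B_0)$ with the following properties:

- **P1.** $A_0$ is diagonalizable, and its eigenvalues are nonzero and purely imaginary.
- **P2.** $(A_0,B_0)$ is controllable after the deletion of any one column of $B_0$.

**Theorem 3.2.**

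1. *If $G$ satisfies condition-P, then for every integer $r\ge1$ there are a $\mathrm C^r$ pair in $\mathbb V(G)$ and a constant $C$ such that $J_*(\epsilon)\le\epsilon^{-C}$ for all small $\epsilon$. The horizon can also be taken at most $\epsilon^{-C}$.*
2. *Let $(A,B)\in\mathbb V(G)$. If $G$ fails condition-P, or if the pair is real-analytic, then there is a $c>0$ such that $J_*(\epsilon)\ge e^{c/\epsilon}$ for all small $\epsilon$.*

For the following class of patterns, the optimal order has a graphical description.

**Theorem 3.3.** *Suppose that every strong component of $H$ is a cycle. The following hold for small $\epsilon$, with constants depending on the pair.*

1. *If every cycle has length two and $|R_i|\ge2$ for all $i$, then some pair in $\mathbb V(G)$ has $J_*(\epsilon)\le\epsilon^{-C}$.*
2. *If some cycle has length at least three, then every pair has $\log J_*(\epsilon)\ge\frac c\epsilon\log\frac1\epsilon$, and some pair has $\log J_*(\epsilon)\le\frac C\epsilon\log\frac1\epsilon$.*
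3. *In all other cases, every pair has $\log J_*(\epsilon)\ge c/\epsilon$, and some pair has $\log J_*(\epsilon)\le C/\epsilon$.*

A minimal pattern has $|R_i|=1$ for all $i$, so it falls under item 2 or item 3. For instance, a $2$-cycle with two inputs attached to one node admits polynomial cost. Deleting one input edge preserves structural controllability but makes the optimal cost exponential.

## 4 Analysis and Proofs of Main Results

The analysis has four parts:

1. Section 4.1 proves the lower bound for a fixed horizon.
2. Section 4.2 constructs pairs that approach this bound.
3. Section 4.3 shows that unstable modes, damped modes, and certain oscillatory modes are expensive on every horizon.
4. Section 4.4 constructs pairs of polynomial cost and completes the proofs.

### 4.1 The Load Is a Lower Bound

**Proposition 4.1.** *Item 1 of Theorem 3.1 holds.*

*Proof.* Let $S$ attain the load, let $R:=\bigcup_{i\in S}R_i$, and put $N:=\lceil\gamma q\rceil-1$. Among the columns of $B,AB,\dots,A^{N-1}B$, at most $|R|N<|S|q$ have a nonzero entry in a row indexed by $S$. Hence all these columns are annihilated by a real functional
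$$\Lambda(x)=\sum_{i\in S}\sum_{\ell=1}^qb_{i\ell}\,x_i(\sigma_\ell),\qquad\sum|b_{i\ell}|=1 .$$
For large $q$, Lemma 1 gives
$$\|u\|_2\ge\frac{|\Lambda(\Phi_Tu)|}{a\sqrt T}\Big(\frac N{eaT}\Big)^N. \tag{4}$$

Let $z_\ell$ have entries $\operatorname{sign}b_{i\ell}$ for $i\in S$ and zero otherwise. Reaching these states forces $\Lambda(\Phi_Tu)=1$, so $\log J_q(T)\ge\gamma q\log q-O(q)$.

Piecewise linear interpolation gives a profile $g\in\mathcal F$ with $g(\sigma_\ell)=z_\ell/(2q)$. Take $q=\lfloor1/(2\epsilon)\rfloor-1$. If $\|\Phi_Tu-g\|\le\epsilon$, then
$$\Lambda(\Phi_Tu)\ge\frac1{2q}-\epsilon\ge\frac1{2q(q+1)} .$$
Now (4) gives the bound for $J(\epsilon,T)$. ∎

### 4.2 Sharpness of the Load

Call a constant compliant pair $(A_0,B_0)$ *regular* if $A_0$ has $n$ distinct nonzero eigenvalues and, for each $j$, the vectors $A_0^kB_0e_j$ span $X_j$. Let $\mathcal T_q$ be the set of profiles with $\|f\|\le1$ whose entries are polynomials in $\cos\pi\sigma$ of degree less than $q$. The goal of this subsection is the following result.

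**Proposition 4.2.** *Let $(A_0,B_0)$ be regular and $\eta>0$. There are a pair $(A,B)\in\mathbb V(G)$, polynomial in $\cos\pi\sigma$, and constants $C,\theta_0>0$ with the following property. For all large $q$, all $0<T\le\theta_0q$ and all $f\in\mathcal T_q$, some input satisfies*
$$\|\Phi_Tu-f\|\le2^{1-q},\qquad\|u\|_2\le T^{-1/2}C^q(q/T)^{(\gamma+\eta)q}. \tag{5}$$
*The same holds for $(-A,B)$. If no eigenvalue of $A_0$ has positive real part, then $\sup_{t\ge0}\|e^{At}\|<\infty$.*

We prepare the proof with three lemmas.

**Lemma 3.** *Regular pairs are dense among the constant compliant pairs.*

*Proof.* Each requirement is the nonvanishing of a polynomial in the free entries, so it suffices to meet the requirements separately. For the eigenvalues, give weight $k$ to the edges of the $k$th cycle of a Hamiltonian decomposition and weight zero to all other edges. For the $j$th spanning requirement, note that $\beta_j$ and the nodes it reaches induce a pattern satisfying condition-A. That pattern admits a controllable constant pair by Section 2.2. ∎

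A compliant matrix is block triangular with respect to the strong components of $H$. For a regular pair, label the eigenvalues so that $\lambda_i$ belongs to the diagonal block containing $\alpha_i$. Then $X_j$ is the sum of the eigenspaces of those $\lambda_i$ with $j\in R_i$. Since $B_0e_j$ generates $X_j$, a left eigenvector $w_i$ for $\lambda_i$ satisfies
$$w_iB_0e_j\ne0\iff j\in R_i. \tag{6}$$

The next lemma divides the work among the inputs. It is a version of the known link between Hall's condition and approximate matrix scaling; see [14].

**Lemma 4.** *There are positive integers $t_1,\dots,t_m$ such that, with $s_i:=\sum_{j\in R_i}t_j$,*
$$\sum_{i:\,j\in R_i}\frac{t_j}{s_i}\le\gamma+\frac\eta2\qquad\text{for all }j.$$

*Proof.* For $x\in[0,\infty)^m$, put
$$\Psi(x):=\sum_i\log\sum_{j\in R_i}e^{-x_j}+\Big(\gamma+\frac\eta4\Big)\sum_jx_j .$$
By the definition of the load,
$$\sum_i\min_{j\in R_i}x_j=\int_0^\infty\big|\{i\mid x_j>\tau\ \text{for all }j\in R_i\}\big|\,d\tau\le\gamma\sum_jx_j .$$
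Thus $\Psi(x)\ge\frac\eta4\sum_jx_j$, and $\Psi$ has a minimizer. All partial derivatives are nonnegative there. This gives the desired inequalities, with $\eta/4$ in place of $\eta/2$, for $t_j=e^{-x_j}$. Approximate these numbers by rationals and clear denominators. ∎

**Lemma 5.** *Let $E\subseteq\{0,\dots,mD-1\}$ have $D$ elements. Let $h$ be holomorphic near the disc $|y-1|\le1$ and bounded by $M$ on it. There is a polynomial $F=\sum_{\nu\in E}b_\nu y^\nu$, with coefficient sum at most $C^DM$, such that $|F(y)-h(y)|\le C^DM|y-1|^D$ on the disc. The constant $C$ depends only on $m$.*

*Proof.* Write $h=\sum h_\ell(y-1)^\ell$, so that $|h_\ell|\le M$. Define a functional on polynomials of degree less than $D$ by $\Lambda\binom x\ell=h_\ell$. Put $b_\nu:=\Lambda(L_\nu)$, where the $L_\nu$ are the Lagrange polynomials for the nodes $E$. Then $\sum_\nu b_\nu\binom\nu\ell=h_\ell$ for $\ell<D$, so $F-h$ vanishes to order $D$ at $1$.

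The nodes are distinct integers, so the denominator of $L_\nu$ has modulus at least $k!(D-1-k)!\ge2^{1-D}(D-1)!$ for some $k$. Hence, on $[0,mD]$,
$$|L_\nu|\le(2mD)^{D-1}/(D-1)!\le(2em)^D .$$
The coefficient of $\binom x\ell$ in $L_\nu$ is its $\ell$th forward difference at $0$, which has modulus at most $2^\ell(2em)^D$. This bounds the coefficient sum of $F$, and hence $|F|$ on the disc, by $C^DM$. The Schwarz lemma finishes the proof. ∎

*Proof of Proposition 4.2.* Take $t_j$ and $s_i$ from Lemma 4. For small $\delta,\rho\in(0,1)$, to be fixed in that order, put $y:=1+\delta\cos\pi\sigma$ and $z:=y^m$. Define
$$A:=\operatorname{diag}(1+\rho^{s_1}z,\dots,1+\rho^{s_n}z)\,A_0,\qquad B:=B_0\operatorname{diag}(1,y,\dots,y^{m-1}). \tag{7}$$

Let $s:=\max s_i$, and fix $\theta\in(0,1)$ with
$$(1+\theta)(\gamma+\eta/2)+n(s+1)\theta<\gamma+\eta .$$
Let $D$ be the smallest integer that is at least $(1+\theta)q$ and divisible by every $s_i$. Put
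$$d_{ij}:=Dt_j/s_i\quad(j\in R_i),\qquad\kappa:=\lceil\theta q\rceil,\qquad N:=\lfloor(\gamma+\eta)q\rfloor .$$
For large $q$, we have $D\le 2q$ and
$$\sum_{j\in R_i}d_{ij}=D,\qquad\sum_{i:\,j\in R_i}\big(d_{ij}+(s+1)\kappa\big)\le N. \tag{8}$$

*Step 1: diagonalization.* Regard $A$ as a function of the complex variable $z$. Since $s_i$ is constant on each strong component, the eigenvalues of $A$ are $\lambda_i(z)=(1+\rho^{s_i}z)\lambda_i$.

Choose $c_0>0$ small, independently of $\delta$ and $\rho$. For $|z|\le c_0/\rho$, the matrix $A$ stays in a fixed small neighborhood of $A_0$. Its left eigenvectors therefore form the rows of a holomorphic matrix $W(z)$ with $|W|,|W^{-1}|\le C$. This proves the last assertion of the proposition.

Let $v_{ij}(z):=(W(z)B_0)_{ij}$. If $j\notin R_i$, then $v_{ij}\equiv0$ because $X_j$ is invariant. If $j\in R_i$, then $1/C\le|v_{ij}|\le C$ by (6). We require $c_0/\rho\ge2^{m+1}$. For polynomials $p_1,\dots,p_m$, the $i$th entry of $W\sum_jp_j(A)Be_j$ is
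$$\sum_{j\in R_i}y^{j-1}v_{ij}(z)\,p_j(\lambda_i(z)). \tag{9}$$

*Step 2: dividing each mode among its inputs.* Write $f=P(\cos\pi\sigma)$. Bernstein's growth inequality gives $|P(\zeta)|\le(3|\zeta|)^q$ for $|\zeta|\ge1$. Hence $h(y):=W(y^m)P((y-1)/\delta)$ is bounded by $C(3/\delta)^q$ on $|y-1|\le1$.

Apply Lemma 5 to the entry $h_i$, with the $D$ exponents $mk+j-1$, where $j\in R_i$ and $0\le k<d_{ij}$. We obtain polynomials $Q_{ij}$ of degree less than $d_{ij}$, with coefficient sums at most $(C/\delta)^q$, such that
$$\Big|h_i(y)-\sum_{j\in R_i}y^{j-1}Q_{ij}(y^m)\Big|\le C^q\delta^{D-q}\le(C\delta^\theta)^q\qquad\text{for }|y-1|\le\delta. \tag{10}$$
Here $C$ is independent of $\delta$ and $\rho$. Fix $\delta$ so that the right side is at most $3^{-q}$. In the next step, constants may depend on $\delta$ but not on $\rho$.

*Step 3: combining the tasks of each input.* Let $\tilde Q_{ij}$ be the product of $Q_{ij}$ with the Taylor polynomial of $1/v_{ij}$ at $0$ of degree less than $\kappa$. The $k$th Taylor coefficient of $1/v_{ij}$ is at most $C(\rho/c_0)^k$ in modulus. Therefore $\tilde Q_{ij}$ has coefficient sum at most $C^q$, and
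$$|v_{ij}\tilde Q_{ij}-Q_{ij}|\le C^q\rho^\kappa\qquad\text{for }|z|\le2^m. \tag{11}$$

Fix $j$, and let $i$ range over the indices with $j\in R_i$. Define polynomials $Y_i$ by $Y_i(\lambda_i(z))=\tilde Q_{ij}(z)$. In powers of $\lambda-\lambda_i$, the coefficient sum of $Y_i$ is at most
$$C^q\rho^{-s_i(d_{ij}+\kappa)}\le M_j:=C^q\rho^{-t_jD-s\kappa}.$$
The exponents in (7) were chosen to make this bound independent of $i$.

Put $\nu_i:=d_{ij}+(s+1)\kappa$ and $\Pi_i:=\prod_{i'\ne i}(\lambda-\lambda_{i'})^{\nu_{i'}}$. Let $Z_i$ be the Taylor polynomial of $Y_i/\Pi_i$ at $\lambda_i$ of degree less than $\nu_i$, and set $p_j:=\sum_i\Pi_iZ_i$. Then $p_j-Y_i$ vanishes to order $\nu_i$ at $\lambda_i$, and $\deg p_j<N$ by (8).

Fix small disjoint discs about the $\lambda_i$. On the $i$th disc, $|\Pi_i|\ge C^{-q}$. Cauchy's estimates then bound the coefficient sum of $p_j$ by $C^qM_j$. For small $\rho$ and $|z|\le2^m$, the point $\lambda_i(z)$ lies in the $i$th disc, and the Schwarz lemma gives
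$$|p_j(\lambda_i(z))-\tilde Q_{ij}(z)|\le C^qM_j\rho^{s_i\nu_i}\le C^q\rho^\kappa. \tag{12}$$
The last inequality uses $s_i\nu_i\ge t_jD+(s+1)\kappa$.

Fix $\rho$ so that the bounds in (11) and (12) are at most $3^{-q}$. By (9)–(12), $\sum_jp_j(A)Be_j$ is within $C3^{-q}$ of $f$. Taking real parts, we obtain, for large $q$, vectors $\xi_k\in\mathbb R^m$ with
$$\Big\|f-\sum_{k<N}A^kB\xi_k\Big\|\le2^{-q},\qquad|\xi_k|\le C^q. \tag{13}$$
Replacing $\xi_k$ by $(-1)^k\xi_k$ gives the same statement for $(-A,B)$.

*Step 4: the input.* The orthonormal Legendre polynomial of degree $k$ on $[0,1]$ has coefficient sum at most $\sqrt{2k+1}\,6^k$. Expanding in these polynomials shows that any $2N$ numbers of modulus at most $M$ are the first $2N$ moments of a function of $\mathrm L^2(0,1)$-norm at most $C^NM$.

Choose $\varphi:[0,1]\to\mathbb R^m$ in this way, with $k$th moment $k!\,\xi_k/T^{k+1}$ for $k<N$ and zero for $N\le k<2N$. Set $u(T-t):=\varphi(t/T)$. Then $\mu_k(u)=\xi_k$ for $k<N$, and $\mu_k(u)=0$ for $N\le k<2N$.

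For small $\theta_0$ we have $aT\le N$, so $\|u\|_2\le T^{-1/2}C^q(N/T)^N$. This gives the second bound in (5). By Lemma 1, applied with $2N$, the distance from $\Phi_Tu$ to the sum in (13) is at most
$$aC^q\big(e^2a^2T/(4N)\big)^N .$$
This is at most $2^{-q}$ if $\theta_0$ is small enough. ∎

### 4.3 Necessity of Condition-P

**Proposition 4.3.** *Item 2 of Theorem 3.2 holds.*

If the pair is not uniformly controllable, then $J_*(\epsilon)=\infty$ for small $\epsilon$, because $\mathcal F$ spans a dense space. We therefore assume uniform controllability throughout the subsection. Write $B^{(j)}$ for $B$ without its $j$th column.

**Lemma 6.** *There is an interval $I\subseteq\Sigma$ on which:*

- *the distinct eigenvalues of $A$ are continuous, nowhere zero functions $\lambda_i$;*
- *each $\operatorname{Re}\lambda_i$ is everywhere positive, everywhere zero, or everywhere negative;*
- *the matrices $A-\lambda_i$ and $[A-\lambda_i,B^{(j)}]$ have constant ranks.*

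*Any of these matrices with rank less than $n$ has a continuous, nowhere zero left null vector on a subinterval. For a real-analytic pair, the eigenvalues and null vectors can be taken real-analytic.*

*Proof.* Near a point where the number of distinct eigenvalues is largest, the eigenvalues are continuous and have constant multiplicities. None is constant on an interval, by Section 2.2. Continuity and the lower semicontinuity of rank give the listed properties after finitely many passages to subintervals. Cramer's rule provides the null vectors. In the analytic case, $\lambda_i$ is analytic because it is a simple root of a suitable derivative of the characteristic polynomial. ∎

We treat the three kinds of modes in turn.

**Lemma 7.** *Suppose that $\sup_{t\ge0}|e^{A(\sigma)t}|=\infty$ for every $\sigma$ in some interval. Then $\log J_*(\epsilon)\ge\frac c\epsilon\log\frac1\epsilon$ for small $\epsilon$.*

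*Proof.* By the Jordan form, $\inf_{t\ge0}|e^{A(\sigma)t}|/(1+t)>0$ at each such $\sigma$. Baire's theorem gives a subinterval, of length $h$, and a constant $c_1>0$ such that, throughout the subinterval and for all $t\ge0$, some entry of $e^{A(\sigma)t}$ has modulus at least $c_1(1+t)$.

Given $T$, put $q:=\lfloor c_1h(1+T)/(4\epsilon)\rfloor$ and $N:=\lfloor(q-1)/m\rfloor$. Take $q$ points $\sigma_\ell$ in the subinterval with spacing $h/q$. Let $(i_\ell,k_\ell)$ be the position of such an entry of $e^{A(\sigma_\ell)T}$. Since $mN<q$, some functional $\Lambda(x)=\sum_\ell b_\ell x_{i_\ell}(\sigma_\ell)$ with $\sum|b_\ell|=1$ annihilates the columns of $A^kB$ for all $k<N$.

Choose $f\in\mathcal F$ with $f(\sigma_\ell)=\pm\frac h{2q}e_{k_\ell}$. For suitable signs,
$$\Lambda(e^{AT}f)\ge c_1(1+T)\frac h{2q}\ge2\epsilon .$$
Steering $f$ to within $\epsilon$ of zero then forces $|\Lambda(\Phi_Tu)|\ge\epsilon$. For small $\epsilon$, uniformly in $T$, we have $N\ge c(1+T)/\epsilon\ge aT$. As in (4), it follows that $\|u\|_2\ge\frac{\epsilon}{a\sqrt N}(c/\epsilon)^N$, which proves the lemma. ∎

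**Lemma 8.** *Suppose that $wA=\lambda w$ on an interval $I$, where $w$ is continuous and nowhere zero and $\operatorname{Re}\lambda<0$. Then $\inf_TJ(\epsilon,T)\ge e^{c/\epsilon}$ for small $\epsilon$.*

*Proof.* Let $\lambda_0$ be a value of $\lambda$, and put $r:=-\operatorname{Re}\lambda_0$. After shrinking $I$ and rescaling $w$, we have $|\lambda-\lambda_0|\le r/4$ and $we_k\equiv1$ for some $k$.

By (3), $|U|\le\|u\|_2/\sqrt r$ on the disc of radius $r/2$ about $\lambda_0$. Expand $U$ at $\lambda_0$ and use (2). On $I$, the function $\operatorname{Re}(w\Phi_Tu)$ is then within $C2^{-N}\|u\|_2$ of a real space of dimension at most $2mN$ that is independent of $u$ and $T$.

Take $q=2mN+1$ points $\sigma_\ell\in I$ with spacing $|I|/q$, and a functional $\sum_\ell b_\ell\phi(\sigma_\ell)$, with $\sum|b_\ell|=1$, that annihilates every $\phi$ in this space. Choose $g\in\mathcal F$ with $g(\sigma_\ell)=\frac{|I|}{2q}\operatorname{sign}(b_\ell)e_k$. If $\|\Phi_Tu-g\|\le\epsilon$, applying the functional to $\operatorname{Re}(wg)$ gives
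$$\frac{|I|}{2q}\le C\epsilon+C2^{-N}\|u\|_2 .$$
For $N=\lfloor c/\epsilon\rfloor$ with $c$ small, this yields $\|u\|_2\ge\epsilon2^N$. ∎

For oscillatory modes, the obstruction is causality: the boundary values of $U$ can wind cheaply in only one direction. The test function in the next proof is borrowed from Selberg's zero-counting lemma [15].

**Lemma 9.** *Let $\psi:[0,\pi]\to\mathbb R$ be continuous and strictly increasing, and let $\kappa>0$ and $M\ge2$. Let $F$ be holomorphic near $\Omega:=\{x+\mathrm iy\mid0\le x\le\pi,\ 0\le y\le1\}$. Suppose that*
$$|F(x+\mathrm iy)|\le M/\sqrt y\quad\text{on }\Omega,\qquad|F(x)-e^{-\mathrm i\kappa\psi(x)}|\le\tfrac12\quad\text{on }[0,\pi].$$
*Then $\kappa\le C\log M$, where $C$ depends only on $\psi$.*

*Proof.* After adding a constant of modulus less than $1/4$, we may assume that $F$ has no zero on $\partial\Omega$. On the bottom side, $\frac14\le|F|\le2$, and $F$ has a smooth argument $\vartheta$ with $|\vartheta+\kappa\psi|\le\pi/2$. On the other three sides, $\log|F|\le\log(2M/\sqrt y)$.

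The function $\phi=\sin x\,\sinh(1-y)$ is harmonic and nonnegative on $\Omega$. On those three sides it vanishes, and its outward normal derivative satisfies $\partial_n\phi\le0$. On the bottom side, the Cauchy–Riemann equations give $\partial_n\log|F|=\vartheta'$. By Green's identity,
$$0\le2\pi\!\!\sum_{\zeta\in\Omega,\,F(\zeta)=0}\!\!\phi(\zeta)=\oint_{\partial\Omega}\big(\phi\,\partial_n\log|F|-\log|F|\,\partial_n\phi\big)\le\sinh1\int_0^\pi\vartheta'\sin x\,dx+C\log M .$$
Integration by parts turns the last integral into $\kappa\int_0^\pi\psi\cos x\,dx+O(1)$. Since $\psi$ is strictly increasing, $\int_0^\pi\psi\cos x\,dx<0$, and the claim follows. ∎

**Lemma 10.** *Suppose that $wA=\mathrm i\omega w$ on an interval $I$, where $w$ and $\omega$ are continuous and nowhere zero and $\omega$ is real. Assume that either (a) $wB^{(j)}\equiv0$ for some $j$, or (b) $w$, $\omega$ and $B$ are real-analytic. Then $\inf_TJ(\epsilon,T)\ge e^{c/\epsilon}$ for small $\epsilon$.*

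*Proof.* In case (a), controllability of the individual systems lets us rescale $w$ so that $wB=e_j^\top$. Then $\omega$ is injective. Otherwise, (2) would give a nontrivial relation $w(\sigma)x(\sigma)=w(\sigma')x(\sigma')$ for all profiles $x$ reachable from zero. In case (b), $\omega$ is nonconstant, and we shrink $I$ so that $\omega'\ne0$. In both cases, $\omega$ is strictly monotone and $wB=b(\omega)$ for a row vector $b$ that is holomorphic near $\omega(I)$.

Since $\mathrm i\omega$ is not real, $\operatorname{Re}w$ and $\operatorname{Im}w$ are linearly independent. After shrinking $I$, there are therefore $v_1,v_2\in\mathbb R^n$ with
$$|wv_1-1|+|wv_2-\mathrm i|\le\tfrac14\quad\text{on }I.$$
Write $\omega(I)=[\omega_0,\omega_0+\pi h]$. We take $I$ so short that $b$ is holomorphic near $\omega_0+h\Omega$. Define $\sigma(x)$ by $\omega(\sigma(x))=\omega_0+hx$, and choose $\varsigma=\pm1$ so that $\psi(x):=\varsigma\sigma(x)$ is increasing.

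Let $K:=4\max_I|w|$ and $\kappa:=\big(K\epsilon(|v_1|+|v_2|)\big)^{-1}$. For small $\epsilon$, the target
$$g(\sigma):=K\epsilon\,(v_1\cos\kappa\sigma-\varsigma v_2\sin\kappa\sigma)$$
belongs to $\mathcal F$. Suppose that $\|\Phi_Tu-g\|\le\epsilon$. By (2) and (3), the function
$$F(\zeta):=(K\epsilon)^{-1}\,b(\omega_0+h\zeta)\,U(\mathrm i\omega_0+\mathrm ih\zeta)$$
satisfies the hypotheses of Lemma 9 with $M=2+C\|u\|_2/\epsilon$. Hence $\log M\ge c/\epsilon$. ∎

*Proof of Proposition 4.3.* Note that $J_*(\epsilon)\ge\inf_TJ(\epsilon,T)$. Take $I$ from Lemma 6. If $e^{A(\sigma)t}$ is unbounded on $t\ge0$ for every $\sigma\in I$, Lemma 7 applies. If some $\lambda_i$ has negative real part, Lemma 8 applies.

Otherwise, $A(\sigma_0)$ satisfies P1 at some $\sigma_0\in I$, and all eigenvalues are purely imaginary throughout $I$. If the pair is real-analytic, Lemma 10(b) applies. If condition-P fails, then P2 fails at $\sigma_0$. By the Hautus test, some $[A-\lambda_i,B^{(j)}]$ has rank less than $n$ at $\sigma_0$, and hence on $I$. Lemma 10(a) applies to its left null vector. ∎

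### 4.4 Sufficiency of Condition-P

**Proposition 4.4.** *Item 1 of Theorem 3.2 holds.*

We first reduce the problem to steering from zero. Let $J^-$ denote the cost $J$ of the pair $(-A,B)$. If $\|e^{At}\|\le K$ for all $t\ge0$, then
$$J_*\big((K+1)\epsilon\big)\le J^-(\epsilon,T)+J(\epsilon,T), \tag{14}$$
with horizon $2T$. Indeed, on $[0,T]$ choose $u$ with $\|f+\int_0^Te^{-At}Bu(t)\,dt\|\le\epsilon$. Up to time reversal, this is the task measured by $J^-$. On $[T,2T]$, apply an input that steers zero to within $\epsilon$ of $g$.

The construction below uses lacunary input gains to turn the cheap direction of winding into the expensive one. Its qualitative ancestor is the theorem of Douglas, Shapiro and Shields that lacunary series are cyclic for the backward shift [16].

*Proof of Proposition 4.4.* Let $(A_0,B_0)$ satisfy P1 and P2. Let $\omega$ range over the positive numbers for which $\mathrm i\omega$ is an eigenvalue of $A_0$. Choose $\delta\in(0,1)$ so that the bands $[\omega,(1+\delta)\omega]$ are disjoint. For $\ell\ge1$, put $\tau_\ell:=4^{2^\ell}$ and $a_\ell:=\tau_\ell^{-r-1}$, and define
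$$\phi_j(y):=1+\sum_{\ell\equiv j\ (\mathrm{mod}\ m)}a_\ell\big(e^{\mathrm i\tau_\ell y}+e^{-\mathrm i\tau_\ell y}\big),\qquad j=1,\dots,m.$$
These functions are real, of class $\mathrm C^r$, and at least $1/2$. With $y:=1+\delta\sigma$, set
$$A:=yA_0,\qquad B:=B_0\operatorname{diag}\big(1/\phi_1(y),\dots,1/\phi_m(y)\big).$$
By P1, $e^{At}$ is uniformly bounded. The pair $(-A,B)$ has the same form, with $-A_0$ in place of $A_0$. By (14), it suffices to reach each $g\in\mathcal F$ from zero at polynomial cost, on a polynomial horizon that depends only on $\epsilon$, $m$ and the numbers $\omega$. Fix $L\ge1$ and put $\tau:=\tau_L$.

*Step 1: a free function.* Fix $\omega$. Let the rows of $W$ be a basis of the left eigenspace of $A_0$ for $\mathrm i\omega$, and put $M:=WB_0$. By P2 and the Hautus test, $M$ has full row rank after the deletion of any column. Thus $M$ has a right inverse $M^+$. Moreover, each column of $M$ is a combination of the others, so a generic vector $v\in\ker M$ has no zero entry.

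Put $\psi_j:=\phi_j\cdot(M^+Wg)_j$, viewed as a function of $y$. Suppose that, for some scalar function $h$ of any size,
$$U_j(\mathrm i\omega y)=\psi_j(y)+v_j\phi_j(y)h(y)+O(1/\tau),\qquad j=1,\dots,m, \tag{15}$$
uniformly on $[1,1+\delta]$. Then (2) and $Mv=0$ give $W\Phi_Tu=Wg+O(1/\tau)$.

*Step 2: removing negative frequencies.* The $\psi_j$ extend to $2\pi$-periodic functions whose bounds and Lipschitz constants are independent of $g$. Lemma 2 gives trigonometric polynomials $P_j$ of degree less than $\tau$ with $|P_j-\psi_j|\le C/\tau$. Their coefficient sums are at most $C\tau$.

For $\ell=L+1,\dots,L+m$, let $j(\ell)\in\{1,\dots,m\}$ be congruent to $\ell$ modulo $m$. Define
$$h_\ell:=-\frac{e^{\mathrm i\tau_\ell y}P_{j(\ell)}}{a_\ell\,v_{j(\ell)}},\qquad h:=\sum_{\ell=L+1}^{L+m}h_\ell .$$
Let $\phi_j^\ell$ be the partial sum of $\phi_j$ through index $\ell$. Since $a_{\ell+1}=a_\ell^2$,
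$$|(\phi_j-\phi_j^\ell)h_\ell|\le Ca_{\ell+1}/a_\ell\le C/\tau .$$
Hence $\psi_j+v_j\phi_jh$ is within $C/\tau$ of the trigonometric polynomial
$$V_j:=P_j+v_j\sum_{\ell=L+1}^{L+m}\phi_j^\ell h_\ell .$$

The term $a_\ell e^{-\mathrm i\tau_\ell y}$ occurs in $\phi_j^\ell$ only when $j=j(\ell)$, and its contribution to $V_j$ is exactly $-P_j$. Every other term of $\phi_j^\ell$ contributes frequencies in $[\tau_\ell-2\tau_{\ell-1},3\tau_\ell]$. Therefore
$$V_j=\sum_{\tau\le\nu\le3\tau_{L+m}}b_{j\nu}^\omega e^{\mathrm i\nu y},\qquad\sum_\nu|b^\omega_{j\nu}|\le\frac{C\tau}{a_{L+m}}=C\tau^p,\qquad p:=1+(r+1)2^m .$$

*Step 3: the input.* For each $\omega$, fix a Schwartz function $\chi_\omega$ whose transform $\int e^{\mathrm i\xi t}\chi_\omega(t)\,dt$ equals $1$ on the band of $\omega$ and vanishes on the other bands and on $\xi\le0$. The real function
$$\tilde u_j(t):=2\operatorname{Re}\sum_\omega\sum_\nu b_{j\nu}^\omega\,\chi_\omega(t-\nu/\omega)$$
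has transform $V_j(y)$ at $\xi=\omega y$, for each $\omega$ and all $y\in[1,1+\delta]$.

Put $T:=4\tau_{L+m}/\min\omega$ and $u(T-t):=\tilde u(t)$ for $t\in[0,T]$. Every center $\nu/\omega$ is at distance at least $c\tau$ from the complement of $[0,T]$. Since the $\chi_\omega$ decay faster than any power, the discarded part of $\tilde u$ has $\mathrm L^1$-norm at most $C/\tau$. Thus (15) holds for every $\omega$, and $\|u\|_2\le C\tau^p$.

Complex conjugation gives the corresponding estimates for the eigenvalues $-\mathrm i\omega$. Since $A_0$ is diagonalizable, $\|\Phi_Tu-g\|\le C_1/\tau$, where $C_1$ can be chosen to serve both $(A,B)$ and $(-A,B)$. Take the least $L$ with $\tau_L\ge C_1/\epsilon$. For small $\epsilon$, we have $\tau\le(C_1/\epsilon)^2$, so both $\|u\|_2$ and $T$ are polynomially bounded in $1/\epsilon$. ∎

It remains to assemble the three theorems.

*Proof of Theorem 3.1.* Item 1 is Proposition 4.1. For item 2, use the pair given by Lemma 3 and Proposition 4.2.

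Let $g\in\mathcal F$. Apply Lemma 2 to the entries of $x\mapsto g(|x|/\pi)$, extended periodically from $[-\pi,\pi]$, and take even parts. This gives $f\in2\mathcal T_q$ with $\|f-g\|\le1/(2q)$. For $q=\lceil1/(2\epsilon)\rceil+1$ and small $\epsilon$, we have $\frac1{2q}+2^{2-q}\le\epsilon$. Hence (5) yields
$$J(\epsilon,T),\ J^-(\epsilon,T)\le2T^{-1/2}C^q(q/T)^{(\gamma+\eta)q}\qquad\text{for }0<T\le\theta_0q. \tag{16}$$
This proves the first upper limit.

For the second, the discrete cosine transform interpolates $z_1,\dots,z_q$ by an element of $2q\,\mathcal T_q$. By (5), these states can be reached up to an error $4q\,2^{-q}\le1/2$, at no more than $2q$ times the cost in (5). Repeat the procedure on the successive errors and sum the inputs. The states are then reached exactly, and the cost at most doubles. ∎

*Proof of Theorems 3.2 and 3.3.* Theorem 3.2 consists of Propositions 4.3 and 4.4. For Theorem 3.3, note that the spectrum of a compliant matrix is the union of the spectra of its cycles.

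*Item 1.* By Lemma 3, there is a regular pair in which the two weights of each cycle have opposite signs. It satisfies P1. By (6) and $|R_i|\ge2$, it also satisfies P2. Now apply Theorem 3.2.

*Item 2.* For the lower bound we may assume uniform controllability. On the interval of Lemma 6, the eigenvalues of a cycle of length $k\ge3$ are the $k$th roots of a nonzero number. One of them has positive real part, so Lemma 7 applies. For the upper bound, use the pair of Proposition 4.2. It is smooth, so $g-e^Af\in C\mathcal F$ for all $f,g\in\mathcal F$. Thus $J_*(\epsilon)\le CJ(\epsilon/C,1)$, and (16) applies.

*Item 3.* Here some cycle is a self-arc, or some $|R_i|$ equals one. In the first case every compliant matrix has a real eigenvalue, which excludes P1. In the second, deleting one input makes $\alpha_i$ inaccessible, which excludes P2. Theorem 3.2 gives the lower bound.

For the upper bound, all cycles have length at most two. Choose a regular pair with negative self-arcs and with opposite signs on each $2$-cycle. No eigenvalue then has positive real part, so the pair of Proposition 4.2 satisfies $\sup_{t\ge0}\|e^{At}\|<\infty$. Taking $T=\theta_0q$ in (16) and using (14), we obtain $J_*(\epsilon)\le e^{C/\epsilon}$. ∎

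## 5 Conclusions and Outlooks

For ensembles over an interval and Lipschitz profiles, the load of a pattern is the sharp constant in the exponent of the fixed-horizon cost. When the horizon may depend on the tolerance, condition-P separates the patterns that admit polynomial cost from those that force at least exponential cost. The minimal patterns of [1] all belong to the second class.

Three questions remain. First, Theorem 3.1 identifies $\gamma(G)$ as an infimum over pairs, and we do not know for which patterns it is attained. Second, we have not optimized the exponent in item 1 of Theorem 3.2. Third, condition-P is algebraic, and our graphical classification covers only patterns whose strong components are cycles. Extending it requires knowing which zero patterns allow a spectrum on the imaginary axis or in the closed left half-plane, a question close to that of sparse stable matrices [17].
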